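# The Black-Box Trade-Off Between Jacobians and Inner Steps for Strongly Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Shamanskii-like method factorizes a few generalized Jacobians and reuses them for many inner steps. This paper determines how the two counts can be exchanged when a normalized strongly monotone linear complementarity problem, of dimension $n$ and condition number $\kappa$, is solved to accuracy $\varepsilon$. The matrix is accessed only through products and through Newton or Levenberg–Marquardt solves with $J$ adaptively chosen Jacobians. Answers carry a small inverse-polynomial error, and all other arithmetic is free. For every fixed $J$, the least number of products and solves is

$$\min\Big\{\kappa,\ n,\ \big(n^J\kappa/\varepsilon^2\big)^{1/(2J+1)}\Big\}$$

up to polylogarithmic factors. The lower bound holds for all randomized methods in this model, and a deterministic modulus-based method attains it.

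**Index Terms**—Complementarity problem, Levenberg–Marquardt method, lower bound, modulus-based method, oracle complexity, Shamanskii method.

## I. INTRODUCTION

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $z$ with

$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0. \tag{1}$$

The case $F(z)=Mz+q$ is the linear complementarity problem (LCP). The substitution $z=|x|+x$, which underlies modulus-based methods [2], turns (1) into the equation $H(x):=F(|x|+x)+x-|x|=0$. For the LCP, the generalized Jacobians of $H$ are

$$V=M(I+S)+(I-S),\qquad S\ \text{diagonal},\quad -I\preceq S\preceq I. \tag{2}$$

Up to a column scaling, these include every matrix $M+D$ with $D$ positive diagonal. They therefore also cover the matrices of interior-point methods.

Ding, Fang, Wang and Sheng [1] keep one Jacobian for $r$ Levenberg–Marquardt (LM) steps,

$$x\leftarrow x-(V^TV+tI)^{-1}V^TH(x).$$

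Their successful runs use between 2 and 13 Jacobians in dimensions up to 10,000. They attribute the saving in time to this small number, and they leave the choice of parameters open. This raises a question about all such methods: *if only $J$ Jacobians may be factorized, how many inner steps are needed?*

Earlier work addresses related questions. For smooth equations, the local order obtained by reusing a Jacobian is studied in [3], [4], [5], and global upper bounds for smooth problems are given in [6], [7]. For monotone LCPs, path-following methods halve the duality gap with $O(\sqrt n)$ Newton matrices [8]. Low-rank and quasi-Newton updates reduce the cost of changing such matrices [9], [10]. Lower bounds are known for particular families of interior-point methods [11], and for solving linear systems by matrix-vector products [12], [13], [14]. The instances behind the latter bounds are solved by one factorization, so they give no information when $J\ge1$.

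This paper answers the question for strongly monotone LCPs, in a black-box model with inexact answers that is defined in Section II. Let $N$ be the total number of products and solves, and suppose that $\sqrt n\ll N\ll\min\{n,\kappa\}$. Up to polylogarithmic factors for each fixed $J$, accuracy $\varepsilon$ can be guaranteed if and only if

$$\frac{\kappa}{\varepsilon^2}\ \lesssim\ N\Big(\frac{N^2}{n}\Big)^{J}. \tag{3}$$

Thus each Jacobian is worth a factor $N^2/n$. The main result is the necessity of (3). It allows randomization, arbitrary line searches, unlimited memory, and a new LM parameter at every step. A strongly monotone affine map is a uniform P-mapping, so this limitation also applies to the problem class of [1].

The lower bound has the round-by-round form of pointer chasing [15]. As in [12], it uses the fact that a rotation-invariant random matrix remains random on the directions not yet queried. The new ingredient is a monotone LCP made of many competing linear systems, in which every Jacobian damps almost all coordinates of almost all of the systems.

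The matching method alternates a simple inner procedure with rescaling, as in [16], [17]. It builds a low-rank model from earlier answers, an idea also used for matrix games in [18], and it uses the multiplicative update of [19].

Section II defines the model. Sections III and IV present and analyze the method. Section V constructs the hard problems, and Section VI proves the lower bound. Section VII combines the two bounds, and Section VIII concludes.

## II. PRELIMINARIES

The norm $\|\cdot\|$ is the two-norm, and $\mathbf 1$ is the all-ones vector. Absolute values, products, quotients and square roots of vectors are taken componentwise.

*Definition 1:* The class $\mathcal P(n,\kappa)$ consists of the LCPs of dimension $n$ with

$$\|M\|\le1,\qquad z^TMz\ge\|z\|^2/\kappa\ \text{ for all }z,\qquad \|q\|\le1,$$

whose unique solution satisfies $\|z^*\|\le1$.

*Definition 2:* A $(J,N)$-method knows $n,\kappa,q$, the target accuracy $\varepsilon$ and a precision $\delta>0$, but it does not see the entries of $M$. At most $J$ times, it may *declare a Jacobian* by choosing $S$ in (2). It may make at most $N$ *calls*. Each call requests one of the vectors

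$$Mb,\qquad M^Tb,\qquad V^{-1}b,\qquad V^{-T}b,\qquad (V^TV+tI)^{-1}b,$$

where $b$ and $t\ge0$ are arbitrary and $V$ is any Jacobian declared so far. The answer has error at most $\delta\|b\|$. All choices may be adaptive and random, and other computation is free.

The method *solves* $\mathcal P(n,\kappa)$ if its output satisfies $\|z-z^*\|\le\varepsilon$ with probability at least $2/3$, for every problem in the class and every oracle with this precision.

The method of [1], applied to an LCP, has this form. It declares one Jacobian per outer iteration and makes $O(1)$ calls per inner step or line-search trial.

Throughout, $n\ge2$, $\kappa\ge1$, $N\ge1$, $0<\varepsilon\le1/8$ and $0<\delta\le1$. Put

$$\ell=(J+1)\log\frac{n\kappa}{\varepsilon\delta},\qquad \Lambda=\ell^{C_0},$$

where $C_0$ is a sufficiently large absolute constant. In Sections II to VI, all implied constants are absolute and independent of $C_0$.

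*Lemma 1:* Let $M$ be as in Definition 1, let $V$ be given by (2), and let $\zeta=(I+S)h$. Then $\zeta^TM\zeta\le\zeta^TVh$. All singular values of $V$ lie in $[1/(2\kappa),4]$.

*Proof.* Let $\omega=(I-S)h$. Then $Vh=M\zeta+\omega$ and $\zeta^T\omega\ge0$, which gives the inequality. It follows that $\|\zeta\|\le\kappa\|Vh\|$ and $\|\omega\|\le(1+\kappa)\|Vh\|$. Since $2h=\zeta+\omega$, we have $\|h\|\le2\kappa\|Vh\|$. The bound $\|V\|\le4$ is immediate. $\square$

## III. RESCALED SHAMANSKII-LIKE METHOD

Fix a scaling vector $s>0$, and represent a pair $(z,w)$ by

$$a=\tfrac12(z/s+sw),\qquad x=\tfrac12(z/s-sw).$$

Then $z=s(a+x)$ and $z^Tw=\|a\|^2-\|x\|^2$. Let $M_s=\operatorname{diag}(s)M\operatorname{diag}(s)$. The equation $w=Mz+q$ becomes

$$x=C_sa+c_s,\qquad C_s=2(I+M_s)^{-1}-I,\qquad c_s=-(I+M_s)^{-1}(sq). \tag{4}$$

The solution corresponds to a pair $(a^*,x^*)$ with $a^*=|x^*|$. By strong monotonicity, every pair satisfying (4) obeys

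$$\|z-z^*\|^2/\kappa\le\|a-a^*\|^2-\|x-x^*\|^2. \tag{5}$$

For $S=\operatorname{diag}\big((s^2-1)/(s^2+1)\big)$,

$$(I+M_s)^{-1}=\operatorname{diag}\Big(\frac{2s}{1+s^2}\Big)\,V^{-1}\operatorname{diag}(1/s). \tag{6}$$

Hence $C_s$ can be applied with one call once this Jacobian is declared.

For $s=\frac12\mathbf 1$, no Jacobian is needed. The iteration $h\leftarrow b-Mh/4$ computes $(I+M_s)^{-1}b$ with error $O(\delta)\|b\|$ in $O(\ell)$ calls.

**Algorithm RSM** (rescaled Shamanskii-like modulus method)

**Input** Integers $J\ge0$ and $1\le r\le n$.

**Step 1** Set $j=0$, $s=\frac12\mathbf 1$, $\rho=2\sqrt n$ and $\lambda=4/\sqrt r$.

**Step 2** Begin phase $j$. If $j=0$, set $p_1=0$. Otherwise, set $p_1=(\rho/n)\mathbf 1$ and declare the Jacobian in (6). Compute $c_s$, and let $\phi(x)=\sqrt{x^2+(\lambda^2/n)\mathbf 1}$.

**Step 3** For $k=1,\dots,r$, let $\Pi_k$ be the orthogonal projection onto $Y_k=\operatorname{span}(y_1,\dots,y_{k-1})$, and do the following.

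1) Apply $C_s$ to $(I-\Pi_k)p_k$. With the earlier answers, this gives a computed version $\hat x(\xi)$ of the affine map
$$\xi\mapsto C_s\big(\xi+(I-\Pi_k)p_k\big)+c_s,\qquad \xi\in Y_k .$$

2) Find $\xi_k$ equal to the projection of $\phi(\hat x(\xi_k))$ onto $\{\xi\in Y_k:\|\xi\|\le\rho\}$. Such a point exists by Brouwer's theorem, and finding it requires no call.

3) Set
$$a_k=\xi_k+(I-\Pi_k)p_k,\qquad x_k=\hat x(\xi_k),\qquad \phi_k=\phi(x_k),$$
$$d_k=(I-\Pi_k)(\phi_k-p_k),\qquad m_k=\max\{\|d_k\|,\lambda\},\qquad y_k=d_k/m_k .$$
If $y_k\ne0$, apply $C_s$ to $y_k/\|y_k\|$.

4) Set $p_{k+1}=p_k(\mathbf 1+y_k/2)$. If its $\ell_1$-norm exceeds $\rho$, scale it down to norm $\rho$.

**Step 4** Let bars denote averages over $k$ with weights proportional to $1/m_k$. If $j=J$, output $s(\bar a+\bar x)$ and stop.

**Step 5** Update, in this order,
$$s\leftarrow s\sqrt{\frac{\bar\phi+\bar x}{\bar\phi-\bar x}},\qquad \rho\leftarrow2\sqrt n\,\lambda,\qquad \lambda\leftarrow\frac{6\rho\log(en)}{r},\qquad j\leftarrow j+1,$$
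and go to Step 2.

## IV. GLOBAL CONVERGENCE AND COST

The analysis maintains the invariant $\|a^*\|_1\le\rho$. It holds in phase 0, where $a^*=z^*+(Mz^*+q)/4$ satisfies $\|a^*\|\le2$.

*Lemma 2:* If $\|a^*\|_1\le\rho$ in a phase, then

$$2\sum_{k=1}^r y_k^T(a^*-p_k)\le r\lambda .$$

*Proof.* The vectors $y_k$ are mutually orthogonal and have norm at most one. In phase 0 all $p_k$ vanish, so the left side is at most $2\sqrt r\|a^*\|\le r\lambda$.

In a later phase, define

$$\Psi(p)=\sum_i\big(a_i^*\log(a_i^*/p_i)-a_i^*+p_i\big)\ge0 .$$

Then $\Psi(p_1)\le\rho\log(en)$. Scaling a vector down to norm $\rho\ge\|a^*\|_1$ does not increase $\Psi$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\Psi(p_{k+1})-\Psi(p_k)\le-\tfrac12y_k^T(a^*-p_k)+\tfrac14\sum_ia_i^*y_{k,i}^2 .$$

Orthogonality gives $\sum_ky_{k,i}^2\le1$ for each $i$. Summing over $k$,

$$\sum_ky_k^T(a^*-p_k)\le2\rho\log(en)+\rho/2\le r\lambda/2 .\qquad\square$$

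*Lemma 3:* Suppose that in some phase $\|a^*\|_1\le\rho$ and $\|x_k-C_sa_k-c_s\|\le\delta'$ for all $k$, where $6\rho\delta'+\delta'^2\le\lambda^2$. Then

$$\|s(\bar a+\bar x)-z^*\|\le\sqrt{3\kappa}\,\lambda+\delta'\|s\|_\infty,$$

and the invariant holds after Step 5.

*Proof.* Write $\phi_k-a_k=d_k+e_k$, where $e_k=\Pi_k\phi_k-\xi_k$ is orthogonal to $d_k$. The projection defining $\xi_k$ gives $e_k^T(a^*-a_k)\le0$, because $\|\Pi_ka^*\|\le\rho$. Also $d_k^Ta_k=d_k^Tp_k$. Therefore,

$$\|a_k-a^*\|^2-\|\phi_k-a^*\|^2\le2d_k^T(a^*-p_k)-\|d_k\|^2. \tag{7}$$

Define

$$g_k=(\phi_k+x_k)^T(a^*-x^*)+(\phi_k-x_k)^T(a^*+x^*)\ge0 .$$

Since $\|\phi_k\|^2=\|x_k\|^2+\lambda^2$ and $\|a^*\|=\|x^*\|$,

$$g_k=\|x_k-x^*\|^2-\|\phi_k-a^*\|^2+\lambda^2. \tag{8}$$

Let $\tilde x_k=C_sa_k+c_s$ and $\tilde z_k=s(a_k+\tilde x_k)$. By (5), $\|\tilde x_k-x^*\|\le\|a_k-a^*\|\le3\rho$. Hence $\|x_k-x^*\|^2\le\|\tilde x_k-x^*\|^2+\lambda^2$. Combining this with (5), (7), (8) and $\|d_k\|^2\ge m_k^2-\lambda^2$ gives

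$$G_k:=g_k+\|\tilde z_k-z^*\|^2/\kappa\le3\lambda^2+2m_ky_k^T(a^*-p_k)-m_k^2 .$$

Divide by $m_k$ and sum. Lemma 2 and $m_k\ge\lambda$ give $\bar G\le3\lambda^2$. The error bound follows by convexity.

Next, $(\phi_k+x_k)(\phi_k-x_k)=(\lambda^2/n)\mathbf 1$. By the Cauchy–Schwarz inequality, $(\bar\phi+\bar x)(\bar\phi-\bar x)\ge(\lambda^2/n)\mathbf 1$. In the new scaling, $a^*$ is replaced by

$$\frac{(\bar\phi+\bar x)(a^*-x^*)+(\bar\phi-\bar x)(a^*+x^*)}{2\sqrt{(\bar\phi+\bar x)(\bar\phi-\bar x)}} .$$

Its $\ell_1$-norm is at most $\sqrt n\,\bar g/(2\lambda)\le2\sqrt n\,\lambda$. $\square$

*Theorem 1:* Let $\delta\le(\varepsilon/(n\kappa))^{C_0(J+1)}$. A deterministic $(J,N)$-method solves $\mathcal P(n,\kappa)$ if $N\ge\Lambda\min\{\kappa,n\}$, or if

$$\frac{\kappa}{\varepsilon^2}\le\frac N\Lambda\Big(\frac{N^2}{\Lambda n}\Big)^J. \tag{9}$$

*Proof.* With $n$ products, $M$ is determined up to an error $\sqrt n\,\delta$. The solution of the resulting LCP is within $2\kappa\sqrt n\,\delta\le\varepsilon$ of $z^*$.

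For $s=\frac12\mathbf 1$, strong monotonicity gives $\|C_s\|^2\le1-16/(25\kappa)$. The modulus iteration $x\leftarrow C_s|x|+c_s$ then reaches accuracy $\varepsilon$ in $O(\kappa\ell^2)$ calls, with an accumulated oracle error $O(\kappa\delta)$. These two methods cover the first case.

Now suppose that (9) holds and $N<n$. These conditions force $N\ge\Lambda$. Algorithm RSM makes $O(\ell r)$ calls, so it can be run with $r=\Theta(N/\ell)$.

We first check the precision, by induction over the phases. All values of $\rho$ and $\lambda$ lie between $n^{-O(J+1)}$ and $n^{O(J+1)}$, and $\rho/\lambda\le n$. By (6), one may take

$$\delta'=O(\delta)\big(1+\sqrt r\,\rho\,\|1/s\|_\infty\big).$$

If the invariant holds and $\delta'\le\rho$, then $\|x_k\|\le5\rho$. Step 5 then changes each $s_i$ by a factor between $U^{-1}$ and $U$, where $U=1+10\sqrt n\,\rho/\lambda$. Thus $s$ and $1/s$ remain bounded by $n^{O(J+1)}$, and $\delta'\le\delta\,n^{O(J+1)}$. The assumption on $\delta$ gives $\delta'\le\rho$, the hypothesis of Lemma 3, and $\delta'\|s\|_\infty\le\varepsilon/2$ in every phase.

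In the last phase,

$$\lambda^2=\frac{16}{r}\Big(\frac{144\,n\log^2(en)}{r^2}\Big)^J .$$

By (9), $\sqrt{3\kappa}\,\lambda\le\varepsilon/2$. Lemma 3 completes the proof. $\square$

## V. HARD PROBLEMS

The local notation of Sections III and IV is no longer used. In this section and the next, the following is assumed.

*Assumption 1:* $\Lambda N\le\min\{\kappa,n\}$, and

$$\frac{\kappa}{\varepsilon^2}\ge\Lambda N\Big(\Lambda\max\Big\{1,\frac{N^2}{n}\Big\}\Big)^J .$$

The problem has stages $0,\dots,J$, and each stage contains $P=2^m$ *units*. Every unit holds $m$ random orthogonal matrices of order $d$. At the solution, exactly one unit per stage is active, and the determinants of its matrices select the active unit of the next stage.

Finding such a determinant by products takes $d$ calls. A Jacobian suited to the unit avoids this cost. However, the units share *switch* variables on which their requirements conflict, so one Jacobian can suit only a small fraction of them.

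### A. Parameters

Let $C_1$ be a large absolute constant, fixed before $C_0$. Let $c$ be the least power of two that is at least $80(J+1)^2\log_2n$. Let $d$ be the least odd integer that is at least $C_1c\ell N$. Let $P=2^m$ be the largest power of two with

$$P\le\min\Big\{\frac{d}{24(J+1)},\ \frac{n}{4(J+1)\,cd\log_2n}\Big\}. \tag{10}$$

Since $\Lambda N\le n$, we have $P\ge c$. Moreover, $d\le\ell^{O(1)}N$ and $d/P\le\ell^{O(1)}\max\{1,N^2/n\}$. Set

$$L=C_1cm,\qquad \alpha=\frac{L^2}{\kappa},\qquad \gamma=\frac1{400L\log_2(16\kappa)},\qquad \lambda=\frac{16c}{P},$$

$$\eta=\frac1{\sqrt{md}},\qquad p=\frac1{100m(J+1)},\qquad \nu=\frac{\eta p}{4\sqrt{\log(2d/p)}},\qquad \chi=\sqrt{\frac{\gamma\lambda}2},$$

$$\mu=\frac{\chi\nu}{2\lambda},\qquad o_*=\frac\mu L\Big(\frac{\mu}{4m+8}\Big)^J,\qquad \chi'=\frac{3\varepsilon\alpha}{o_*}.$$

Then $\mu\le1$, and

$$\lambda\mu^2=\frac{\gamma\nu^2}8\ge\frac{\ell^{-O(1)}}d,\qquad \Big(\frac\mu{4m+8}\Big)^2\ge\ell^{-O(1)}\frac Pd .$$

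Consequently, the two parts of Assumption 1 give, respectively,

$$\alpha\le\gamma p^4/d,\qquad \chi'^2\le\alpha\lambda. \tag{11}$$

### B. Construction

The units of a stage are labeled by $B\in\{\pm1\}^m$. For $l=1,\dots,m$ and $\sigma=\pm1$, unit $B$ has

- a selector $u_B\ge0$;
- free vectors $y_{B,l}\in\mathbb R^d$;
- outputs $v_{B,l,\sigma}\ge0$;
- orthogonal matrices $Q_{B,l}$ of order $d$.

All the matrices, in all stages, are independent and Haar distributed on $O(d)$. They are the only random data. Write $y_B[i]$, $1\le i\le md$, for the coordinates of $(y_{B,1},\dots,y_{B,m})$.

To place the switches, identify the labels with the field of $P$ elements, and fix an additive subgroup $G_0$ of order $c$. Let $\omega_1,\dots,\omega_{md}$ run cyclically through the nonzero field elements. For each index $i$, divide the units into *groups* of size $c$, namely the cosets of $\omega_iG_0$. The number of indices at which two given units share a group is at most

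$$(c-1)\Big\lceil\frac{md}{P-1}\Big\rceil\le\frac{4cmd}{P}. \tag{12}$$

Fix an order on the labels. For each $i$ and each pair $B<B'$ in one group, introduce a switch. It consists of four variables $g_e\ge0$, one for each $(\sigma,\sigma')\in\{\pm1\}^2$, with associated linear forms

$$f_e=\eta u_B+\sigma y_B[i],\qquad f'_e=\eta u_{B'}+\sigma'y_{B'}[i]. \tag{13}$$

With $\xi=(u,y)$, write $f=A\xi$ and $f'=A'\xi$. Summing squares over each switch shows that $\|A\|,\|A'\|\le2\sqrt c$.

Within a stage, put

$$s_{l,\sigma}=\sum_{B:\,B_l=\sigma}u_B,\qquad o_{l,\sigma}=\sum_Bv_{B,l,\sigma}.$$

Let $o^-$ be the vector $o$ of the preceding stage, with $o^-=0$ in stage 0. For $y\in\mathbb R^d$, let $y^\perp$ be $y$ with its first coordinate set to zero. The rows assigned to the variables are

$$\begin{aligned}
u_B:\quad&\lambda\Big(u_B+\sum_{B'}u_{B'}+\sum_ls_{l,B_l}\Big)-\frac{\lambda}{4m}\sum_l\big(o^-_{l,B_l}-3m\,o^-_{l,-B_l}\big),\\
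y_{B,l}:\quad&\gamma\big(y_{B,l}-Q_{B,l}(y_{B,l}^\perp+\nu u_Be_1)\big),\\
v_{B,l,\sigma}:\quad&\lambda(v_{B,l,\sigma}+o_{l,\sigma})-\chi\sigma\,e_1^Ty_{B,l},\\
g:\quad&g-A\xi+A'\xi .
\end{aligned} \tag{14}$$

In addition, the vector

$$A^T(A\xi-g)-A'^Tg \tag{15}$$

is added to the rows of $\xi$. One last variable $z_{\rm f}\ge0$ has the row $\alpha z_{\rm f}-\chi'o_{1,+1}$, with $o$ taken from stage $J$.

To obtain an LCP, write each free coordinate as $y^+-y^-$ with $y^\pm\ge0$. If its row is $R$, give $y^\pm$ the row $\pm R+\alpha y^\pm$. Call the resulting matrix $M'$. Its order is at most $4(J+1)Pmdc$, which is at most $n$ by (10).

Let $M=M'/L$, padded to order $n$ by an identity block. Let $\beta_0=(1,\dots,1)$. The vector $q$ has a single nonzero entry, $-\lambda(m+2)/L^2$, in the row of $u_{\beta_0}$ in stage 0.

### C. Properties

*Lemma 4:* For all values of the orthogonal matrices, $\|M\|\le1$, $\|q\|\le1$ and $z^TMz\ge\|z\|^2/\kappa$. Moreover, for every $z\in\mathbb R^n$,

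$$\sum_{\text{stages}}\|g-A\xi\|^2\le L\,z^TMz. \tag{16}$$

*Proof.* The maps $u\mapsto s$ and $v\mapsto o$ have norms at most $\sqrt{mP}$ and $\sqrt P$. Since $\lambda P=16c$, the definitions give $\|M'\|=O(cm)$, with a constant independent of $C_1$. This proves $\|M\|\le1$. The bound on $q$ is clear.

The terms of $z^TM'z$ are bounded below as follows.

- The $g$-rows and (15) contribute exactly $\|g-A\xi\|^2$.
- The $u$-rows of (14) contribute at least
$$\lambda\big(\|u\|^2+\|s\|^2-\|s\|\|o^-\|\big)\ge\lambda\|u\|^2-\tfrac\lambda2\|o^-\|^2 .$$
- The rows of $y_{B,l}$ in (14) contribute at least $\frac\gamma2\big((e_1^Ty_{B,l})^2-\nu^2u_B^2\big)$, because $Q_{B,l}$ is orthogonal.
- The $v$-rows contribute at least
$$\tfrac\lambda2\|v\|^2+\lambda\|o\|^2-\tfrac\gamma2\sum_{B,l}(e_1^Ty_{B,l})^2 .$$
- The last row contributes at least $\frac\alpha2z_{\rm f}^2-\frac\lambda2o_{1,+1}^2$, by (11).
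- The splitting of $y$ contributes $\alpha(\|y^+\|^2+\|y^-\|^2)$.

We have $\gamma m\nu^2\le\lambda$ and $\alpha\le\lambda$. Therefore,

$$z^TM'z\ge\sum\|g-A\xi\|^2+\tfrac\alpha2\|z'\|^2,$$

where $z'$ collects all variables other than $g$. This gives (16). Since $\|g\|^2\le2\|g-A\xi\|^2+8c\|\xi\|^2$, it also gives

$$z^TM'z\ge\frac{\alpha\|z\|^2}{34c}\ge\frac{\alpha\|z\|^2}L .$$

Dividing by $L$ completes the proof. $\square$

*Lemma 5:* Let $Q$ be Haar distributed on $O(d)$, and let $Y=Y(Q)$ be the unique solution of

$$(1+\alpha/\gamma)Y=Q(Y^\perp+e_1).$$

With probability at least $1-2p$,

$$|e_1^TY-\det Q|\le p,\qquad \nu\|Y\|_\infty\le\eta. \tag{17}$$

*Proof.* Let $\beta=\det Q$. The matrix $Q\operatorname{diag}(\beta,1,\dots,1)$ is Haar distributed on $SO(d)$. As $d$ is odd, it has a unit fixed vector $w$. By conjugation invariance, $w$ may be taken uniform on the sphere. Hence $|w_1|\ge p/\sqrt d$ with probability at least $1-p$.

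On this event, $Y^\circ=\beta w/w_1$ satisfies

$$Y^\circ=Q\big((Y^\circ)^\perp+e_1\big),\qquad e_1^TY^\circ=\beta,\qquad \|Y^\circ\|\le\sqrt d/p .$$

Let $a=\alpha/\gamma$ and $E=Y-Y^\circ$. Then $(1+a)E+aY^\circ=QE^\perp$. Taking the inner product with $E$ gives

$$a\|E\|^2+\tfrac12E_1^2\le a\|Y^\circ\|\|E\| .$$

Thus $\|Y\|\le2\sqrt d/p$, and $E_1^2\le a\|Y^\circ\|^2/2\le p^2$ by (11).

The law of $Y$ is invariant under orthogonal maps fixing $e_1$, so the direction of $Y^\perp$ is uniform. A coordinate of a uniform unit vector in $\mathbb R^{d-1}$ exceeds $t$ in absolute value with probability at most $2e^{-(d-1)t^2/2}$. Hence, outside a further event of probability $p$,

$$\|Y^\perp\|_\infty\le\|Y\|\sqrt{\frac{2\log(2d/p)}{d-1}}\le\frac\eta\nu .$$

Finally, $|e_1^TY|\le2\le\eta/\nu$. $\square$

Define the labels $\beta_1,\dots,\beta_{J+1}$ by

$$\beta_{j+1}=(\det Q_{\beta_j,1},\dots,\det Q_{\beta_j,m}),$$

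with the matrices taken from stage $j$. Let $\mathcal G$ be the event that (17) holds for all these $m(J+1)$ matrices. The label $\beta_j$ is independent of the matrices of stage $j$, so Lemma 5 gives $\Pr(\mathcal G)\ge49/50$.

*Lemma 6:* On $\mathcal G$, the problem belongs to $\mathcal P(n,\kappa)$. If the first entry of $\beta_{J+1}$ is $-1$, then $z^*_{\rm f}=0$. Otherwise, $z^*_{\rm f}>2\varepsilon$.

*Proof.* The solution is unique by Lemma 4, so it suffices to exhibit one. In stage $j$, write $\beta=\beta_j$, and set the selectors, free vectors and outputs of all other units to zero. Put

$$u_\beta=U_j,\qquad y_{\beta,l}=\nu U_jY(Q_{\beta,l}),\qquad v_{\beta,l,\sigma}=\frac{\chi}{2\lambda}\max\{0,\sigma e_1^Ty_{\beta,l}\},\qquad g=A\xi .$$

Here $U_0=1/L$, and for $j\ge1$,

$$U_j=\frac{1}{4m(m+2)}\sum_lo^-_{l,\beta_l}.$$

Let $y^\pm$ be the positive and negative parts of $y$. Set $z_{\rm f}=\chi'o_{1,+1}/\alpha$, with $o$ from stage $J$, and set the padding variables to zero.

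By (17), the value $o_{l,\sigma}$ in stage $j$ lies in $[1-p,1+p]\,\mu U_j$ if $\sigma$ is the $l$-th entry of $\beta_{j+1}$, and it is zero otherwise. Consequently,

$$U_{j+1}\in[1-p,1+p]\,\frac{\mu U_j}{4m+8}. \tag{18}$$

We now check the rows.

*Switches.* By (17), $|y_\beta[i]|\le\eta u_\beta$. Thus $g=A\xi\ge0$, and its row equals $A'\xi\ge0$. The two vectors have disjoint supports, because a switch joins two different units.

*The term (15).* It equals $-A'^TA\xi$. Its $y$-components vanish, because $\sum\sigma'f_e=0$ over each switch. Its $u_\beta$-component is zero. By (12), each other $u$-component is at least $-4\eta^2(4cmd/P)U_j=-\lambda U_j$.

*Selectors.* The row of $u_\beta$, including $Lq$ in stage 0, vanishes by the choice of $U_j$. Let $B\ne\beta$. The term $\lambda\sum_{B'}u_{B'}=\lambda U_j$ compensates for (15). For $j\ge1$, the label $B$ disagrees with $\beta$ in at least one position, so

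$$\sum_l\big(o^-_{l,B_l}-3m\,o^-_{l,-B_l}\big)\le m\mu U_{j-1}\big(1+p-3(1-p)\big)<0 .$$

The row of $u_B$ is therefore nonnegative.

*Free vectors.* By the definition of $Y$, their rows equal $-\alpha y$. After splitting, $y^\pm$ has the row $\alpha y^\mp$, so complementarity holds.

*Outputs and last variable.* Every positive output has a zero row, and all other output rows are nonnegative. The row of $z_{\rm f}$ is zero.

This proves that the vector is $z^*$. Stage $j$ has norm $O(\sqrt{cm}\,U_j)$, and the $U_j$ decrease geometrically. All stages together thus have norm at most $1/2$. By (18), $z_{\rm f}^*$ is zero in the first case of the lemma. In the second case,

$$z_{\rm f}^*\in3\varepsilon\big[(1-p)^{J+1},(1+p)^{J+1}\big]\subset(2\varepsilon,4\varepsilon).$$

In both cases $\|z^*\|\le1$. $\square$

## VI. LOWER BOUND

The next lemma is the central step. It uses only the switches, and it holds for every $S$. Let $R$ be the linear map that extracts $y=y^+-y^-$ from $z$, in all stages.

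*Lemma 7:* From $S$ alone, one can designate some coordinates $y_B[i]$ as *undamped* and construct a block diagonal orthogonal projection $\Pi$, with one block $\Pi_{B,l}$ for each free vector, so that the following hold.

1) In each stage, the average number of undamped coordinates per unit is at most $md/c$.

2) $\Pi_{B,l}e_1=0$, and the corank of $\Pi_{B,l}$ is at most $2P+1$ plus the number of undamped coordinates of $y_{B,l}$.

3) For all values of the orthogonal matrices and all $h,k\in\mathbb R^n$,

$$\|\Pi R(I+S)h\|^2\le48L^2\|h\|\|Vh\|,\qquad \|\Pi Rk\|^2\le48L^2\|k\|\|V^Tk\|. \tag{19}$$

*Proof.* For each switch variable $e$, let

$$\theta_e=\frac{1+S_{ee}}{1+S_{ee}+L(1-S_{ee})}\in[0,1].$$

First let $r=Vh$, and let $u,y,g,f,f'$ be taken from $\zeta=(I+S)h$. Row $e$ of $Vh=r$ gives $g_e=\theta_e(f_e-f'_e+Lr_e)$. Hence

$$\varrho_e:=(1-\theta_e)f_e+\theta_ef'_e=f_e-g_e+\theta_eLr_e .$$

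By (16) and Lemma 1,

$$\sum_e\varrho_e^2\le4L\|h\|\|r\|+2L^2\|r\|^2\le12L^2\|h\|\|r\|. \tag{20}$$

Consider the switch for $(i,B,B')$. Use subscripts 1 and 2 for its variables with $(\sigma,\sigma')=(1,1)$ and $(1,-1)$. Put $\Delta=\theta_1(1-\theta_2)+\theta_2(1-\theta_1)$. From (13),

$$\begin{aligned}
\theta_2\varrho_1+\theta_1\varrho_2&=\Delta\,(y_B[i]+\eta u_B)+2\theta_1\theta_2\,\eta u_{B'},\\
(1-\theta_2)\varrho_1-(1-\theta_1)\varrho_2&=\Delta\,y_{B'}[i]+(\theta_1-\theta_2)\,\eta u_{B'} .
\end{aligned}$$

If $\theta_1+\theta_2<1$, then $\Delta\ge(\theta_1+\theta_2)/2$, and we say that the switch *damps* $y_B[i]$. Otherwise $\Delta\ge(2-\theta_1-\theta_2)/2$, and we say that it damps $y_{B'}[i]$.

In either case, the damped coordinate differs by at most $2\max\{|\varrho_1|,|\varrho_2|\}$ from a linear function of the selectors. This function depends only on $S$. When $\Delta=0$, we have $\theta_1=\theta_2\in\{0,1\}$, and the same statement follows from the definition of $\varrho_1$.

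Call a coordinate undamped if no switch damps it. Every two units in a group are joined by a switch, so each group has at most one undamped coordinate. This proves 1).

Assign to each damped coordinate one switch that damps it. Distinct coordinates receive distinct switches. By (20), there is a matrix $\Gamma$, depending only on $S$ and block diagonal over the stages, such that

$$\|(y-\Gamma u)_{\rm damped}\|^2\le48L^2\|h\|\|Vh\| .$$

Next let $r=V^Tk$ and $w=M^Tk$, and take $u,y,g,f,f'$ from $k$. Then $r=(I+S)w+(I-S)k$. If $k_iw_i>0$, then $|r_i|\ge2\min\{|k_i|,|w_i|\}$. Therefore,

$$k^TMk\le\tfrac12\sum_i|r_i|(|k_i|+|w_i|)\le\|k\|\|r\| .$$

By (14) and (15), $Lw_e=g_e-f_e-f'_e$. It follows that

$$|(1-\theta_e)f_e-\theta_ef'_e|\le|f_e-g_e|+L|r_e| .$$

Thus (20) holds with $k$ in place of $h$ and $-f'$ in place of $f'$. The same elimination, with the same damped coordinates, yields a second matrix $\Gamma'$.

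Let $\Pi_{B,l}$ project onto the orthogonal complement of the span of $e_1$, the undamped coordinate vectors, and the ranges of the corresponding row blocks of $\Gamma$ and $\Gamma'$. Each range has dimension at most $P$. Statements 2) and 3) follow. $\square$

A *$Q$-product* is the multiplication of a real vector by one of the orthogonal matrices or by its transpose.

*Lemma 8:* An oracle of precision $\delta$ for $M$ can be implemented with access to the orthogonal matrices only through $Q$-products. For each matrix $Q_{B,l}$, declaring a Jacobian costs at most $2\operatorname{corank}\Pi_{B,l}$ products, and each call costs $O(\ell)$ products.

*Proof.* A product with $M$ or $M^T$ needs one $Q$-product per matrix.

When a Jacobian is declared, multiply each $Q_{B,l}$ and its transpose by a basis of $\ker\Pi_{B,l}$. Let $\mathbf Q$ be the block diagonal matrix of all the $Q_{B,l}$. These products determine $\mathbf Q-\Pi\mathbf Q\Pi$. Since every block of $\Pi$ annihilates $e_1$, they determine

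$$M_1=M+(\gamma/L)R^T\Pi\mathbf Q\Pi R .$$

Define

$$\mathcal V=\begin{pmatrix}0&V^T\\V&0\end{pmatrix},\qquad Z=\begin{pmatrix}\Pi R(I+S)&0\\0&\Pi R\end{pmatrix},\qquad K=\frac\gamma L\begin{pmatrix}0&\mathbf Q^T\\\mathbf Q&0\end{pmatrix}.$$

Then $\mathcal V_1=\mathcal V+Z^TKZ$ is built from $M_1$, and so it is known.

Fix a real number $\tau$, and let $G=(\mathcal V+\mathrm i\tau I)^{-1}$ and $T=ZGZ^T$. By (19),

$$\|Zx\|^2\le48L^2\|x\|\|\mathcal Vx\|\qquad\text{for all }x .$$

By Lemma 1, the absolute values of the eigenvalues of $\mathcal V$ lie in at most $\log_2(16\kappa)$ disjoint intervals $[a,2a)$. On the spectral subspace of one interval, $Z$ has squared norm at most $96L^2a$, and $G$ has norm at most $1/a$. Summing over the intervals gives

$$\|T\|\le96L^2\log_2(16\kappa),\qquad \|K\|\|T\|\le\tfrac14 .$$

By the Woodbury identity, $G_1=(\mathcal V_1+\mathrm i\tau I)^{-1}$ exists and has norm $O(\kappa^2)$. Moreover, $T_1=ZG_1Z^T=(I+TK)^{-1}T$ satisfies $\|K\|\|T_1\|\le1/3$. The same identity gives

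$$G=G_1+G_1Z^TK\sum_{i\ge0}(T_1K)^iZG_1 .$$

Only $K$ is unknown in this formula. Applying it to a complex vector costs four $Q$-products per matrix. Truncating the series after $O(\ell)$ terms therefore applies $G$ with operator error at most $\delta/(5\kappa)$.

For $\tau=0$, the matrices $V^{-1}$ and $V^{-T}$ are blocks of $G$. For $\tau=\sqrt t$, the matrix $(V^TV+tI)^{-1}$ is a block of $G\overline G$. Since $\|G\|\le2\kappa$, taking real parts gives answers of precision $\delta$. $\square$

*Lemma 9:* Suppose that the orthogonal matrices are accessed by adaptively chosen $Q$-products. Given the history, they remain independent. Every matrix used in fewer than $d$ products has a conditionally uniform determinant in $\{\pm1\}$.

*Proof.* Each answer imposes a constraint $Qx=x'$ on one matrix. This includes transposed products, since $Q^Tx'=x$ is equivalent to $Qx=x'$. By induction, the conditional law is a product, and each factor is uniform on the orthogonal matrices with prescribed values on a subspace $X$. If $\dim X<d$, this law is invariant under right multiplication by a reflection that fixes $X$. Such a reflection reverses the determinant. $\square$

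*Theorem 2:* If $\Lambda N\le\min\{\kappa,n\}$ and

$$\frac{\kappa}{\varepsilon^2}\ge\Lambda N\Big(\Lambda\max\Big\{1,\frac{N^2}{n}\Big\}\Big)^J,$$

then no randomized $(J,N)$-method solves $\mathcal P(n,\kappa)$. This holds for every precision $0<\delta\le1$, with $\Lambda$ as defined in Section II.

*Proof.* Suppose that such a method exists. By adding unused declarations at the end, we may assume that it declares exactly $J$ Jacobians. Run it on the random problem of Section V with the oracle of Lemma 8.

For $j<J$, let $\mathcal H_j$ consist of the method's random choices and all $Q$-products made before Jacobian $j+1$ is declared. This history determines the first $j+1$ matrices $S$. Let $\mathcal H_J$ be the complete history.

Let $\mathcal E_j$ be the event that unit $\beta_j$ of stage $j$ has at most $d/8$ undamped coordinates in total for Jacobians $1,\dots,j$. The event $\mathcal E_0$ always holds. On $\mathcal E_j$, Lemmas 7 and 8 show that each matrix of this unit occurs in at most

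$$\frac d4+J(4P+2)+O(\ell N)<d$$

products of $\mathcal H_j$. The last inequality follows from (10) and the choice of $d$.

Condition on $\mathcal H_j$ and on all matrices of the stages before $j$. These data determine $\beta_j$ and $\mathcal E_j$. By Lemma 9, on $\mathcal E_j$ the label $\beta_{j+1}$ is conditionally uniform in $\{\pm1\}^m$.

For $j<J$, the first $j+1$ matrices $S$ are fixed by the conditioning. By Lemma 7, a uniformly chosen unit of stage $j+1$ has in expectation at most $Jmd/c$ undamped coordinates for them in total. Markov's inequality gives

$$\Pr(\mathcal E_j\setminus\mathcal E_{j+1})\le8Jm/c .$$

Hence $\Pr(\mathcal E_J)\ge1-8J^2m/c\ge9/10$.

On $\mathcal E_J$, the label $\beta_{J+1}$ is conditionally uniform, even given the complete history. Any guess of its first entry made from the output is therefore correct with probability at most $1/2+1/10$.

On the other hand, guess $+1$ exactly when the output has $z_{\rm f}>\varepsilon$. By Lemma 6, this guess is correct whenever $\mathcal G$ holds and the method succeeds. That has probability at least $(49/50)(2/3)>3/5$, a contradiction. $\square$

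## VII. THE TRADE-OFF

*Corollary 1:* Fix $J\ge0$ and $C\ge C_0(J+1)$, and let $\delta=(\varepsilon/(n\kappa))^C$. The least $N\ge1$ for which a $(J,N)$-method solves $\mathcal P(n,\kappa)$ is

$$X=\min\Big\{\kappa,\ n,\ \big(n^J\kappa/\varepsilon^2\big)^{1/(2J+1)}\Big\},$$

up to a factor polynomial in $\log(n\kappa/\varepsilon)$. This holds both for deterministic and for randomized methods.

*Proof.* Theorem 1 applies to $N=\lceil\Lambda X\rceil$. Theorem 2 applies to every integer $N$ with $1\le N\le X/\Lambda^{J+1}$. $\square$

Table I illustrates the result for one choice of the condition number.

TABLE I: Optimal number of calls for $\kappa=n^2$ and $\varepsilon=1/8$, up to polylogarithmic factors

| Jacobians $J$ | 0 | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| Calls $N$ | $n$ | $n$ | $n^{4/5}$ | $n^{5/7}$ | $n^{2/3}$ | $n^{4/7}$ |

When the number of calls is prescribed, the two theorems can determine the number of Jacobians exactly.

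*Corollary 2:* Fix $a\ge1$, and let $\kappa=n^a$, $\varepsilon=1/8$ and $\delta=\exp(-\log^3n)$.

1) Fix $1/2<b<1$ such that $(a-b)/(2b-1)$ is not an integer. For all large $n$, the least number of Jacobians with which $\lfloor n^b\rfloor$ calls suffice is
$$\Big\lceil\frac{a-b}{2b-1}\Big\rceil .$$

2) Fix $C\ge0$. With $\lfloor\sqrt n\log^Cn\rfloor$ calls, every randomized method needs $\Omega(\log n/\log\log n)$ Jacobians. If $C$ is sufficiently large, $O(\log n/\log\log n)$ Jacobians suffice.

*Proof.* For $J\le\log n$ and large $n$, we have $\Lambda\le\log^{O(1)}n$, and $\delta$ meets the condition of Theorem 1.

In 1), for fixed $J$ and large $n$, Theorem 1 applies if $a<b+J(2b-1)$. Theorem 2 applies if $a>b+J(2b-1)$.

In 2), the threshold in Theorem 2 is at most $\sqrt n\,(\log n)^{O(J+1)}$, which gives the lower bound. For large $C$, the right side of (9) is at least $(\log n)^J$, which gives the upper bound. $\square$

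## VIII. CONCLUSIONS

For strongly monotone LCPs in the model of Definition 2, the exchange between Jacobians and inner steps is now determined, up to polylogarithmic factors, for every fixed number of Jacobians. In the range $\sqrt n\ll N\ll\min\{n,\kappa\}$, each Jacobian extends the attainable value of $\kappa/\varepsilon^2$ by a factor $N^2/n$. No rule for the LM parameter, the line search or the timing of the updates improves this exponent, and neither does randomization.

The results have three restrictions. First, they count Jacobians and calls. The auxiliary fixed-point computations of Algorithm RSM are not charged, so no claim is made about running time. Second, the lower bound loses a power of $\log(1/\delta)$, and the case of exact answers remains open. Third, the upper bound is proved only for affine $F$, and the hard matrices are nonsymmetric. The corresponding trade-offs for general NCPs and for symmetric LCPs are not settled here.
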